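# Calibration of the restricted score test when the class of directions is chosen from the data

Claude

*Autonomous unpublished manuscript*

## Abstract

The restricted score test of Hudson, Carone and Shojaie assesses a hypothesis about a function-valued parameter by maximizing a studentized score over a class of directions. In practice the class is tuned on the data being tested, and existing theory requires the tuned class to converge to a fixed one. We study the type I error without this requirement. For any nested family of classes and any selection rule, we prove a maximal inequality: selection among classes with at most $N$ effective directions inflates the level by at most $1+\log N$, and the leading constant is sharp. This yields a closed-form p-value that is valid after arbitrary tuning. We then analyze the cross-validation rule with which the test is implemented. When testing for no effect in nonparametric regression, the selected class stays random in the limit, and the test is anti-conservative by a factor that diverges as the level decreases. With the second-order Sobolev penalty, the limiting type I error at nominal level $\alpha\to0$ is asymptotic to $K\alpha\{\log(1/\alpha)\}^{4/11}$, for an explicit $K\approx1.08$. Tuning by marginal likelihood changes the exponent to $1/5$.

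## 1 Introduction

A hypothesis about an unknown function can fail in infinitely many directions, and a test must decide which of them to examine (Bickel et al., 2006). When the function minimizes a population risk, Hudson, Carone and Shojaie (2021), hereafter HCS, estimate the derivative of the risk in every direction of a class. They aggregate the estimates with a norm and calibrate the result by a multiplier bootstrap. Related constructions have since been used for other problems (Hudson, 2023; Osom et al., 2026).

A suitable class is rarely known in advance. HCS therefore fit the function by penalized least squares with a cross-validated penalty, and admit all directions that are no rougher than the fitted departure from the null. Their theory covers a data-dependent class that converges to a deterministic limit. If the true function and its null value are both zero, however, the fit is pure noise, and its roughness need not converge. Their simulations examine the level only at a nonzero null, whereas their data analysis tests the zero null. This leads to the question we study: *what is the level of the restricted score test when the selected class does not converge?*

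Parts of this phenomenon are familiar. Data-driven smoothing parameters can have nondegenerate null limits (Eubank and Hart, 1992; Crainiceanu and Ruppert, 2004). Standard p-values for smooth terms treat these parameters as fixed (Wood, 2013), and inflated error rates after smoothing parameter selection have been found by simulation (Young et al., 2011). One can condition on the outcome of cross-validation (Loftus, 2015), or adjust critical values for a search over kernel bandwidths (Armstrong and Kolesár, 2018). Cross-validated kernel specification tests are also studied in arXiv:2505.01161. We are not aware of a sharp bound on the inflation for arbitrary nested classes, or of an earlier determination of its order under cross-validated smoothing.

Here we provide both. Our first result is a maximal inequality for the p-values of nested Gaussian suprema, which holds for every covariance structure. It replaces the convergence assumption of HCS by nestedness, at a logarithmic price that cannot be avoided. Our second result gives the exact small-level asymptotics of the type I error under cross-validation and under marginal likelihood, for periodic Sobolev penalties of every order.

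Section 2 introduces the setting. Section 3 treats arbitrary selection rules, and Section 4 treats cross-validation and marginal likelihood. Practical consequences are given in Section 5 and limitations in Section 6. All proofs appear in the Supplementary Material.

## 2 Overview of the problem

### 2.1 Preliminaries

Let $\theta_0$ be a population risk minimizer, and consider $H_0:\theta_0=\theta_*$. For a direction $h$, let $\mathbb G_n(h)$ be the estimated derivative of the risk at $\theta_*$, divided by its standard error. Under $H_0$ and the conditions of HCS, $\mathbb G_n$ converges weakly to a centered Gaussian process $\mathbb G$ with unit variance.

Let $\{\mathcal H_\gamma\}$ be nonempty classes of directions that increase with a real index $\gamma$. We suppose that $\mathbb G$ is a tight element of $\ell^\infty(\mathcal H_\gamma)$ for each $\gamma$, so that suprema can be taken over countable subsets. With $u(t):=2\{1-\Phi(t)\}$, define
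$$
T_\gamma:=\sup_{h\in\mathcal H_\gamma}|\mathbb G(h)|,\qquad u_\gamma:=u(T_\gamma),\qquad p_\gamma:=F_\gamma(u_\gamma),\qquad N_\gamma:=p_\gamma/u_\gamma,
$$
where $F_\gamma$ is the distribution function of $u_\gamma$.

Thus $u_\gamma$ is the unadjusted p-value of the most significant direction, and $p_\gamma$ is the p-value of the restricted score test with the variance-weighted supremum norm. Their ratio $N_\gamma\ge1$ is the Bonferroni factor that the test implicitly applies. We call it the *effective number of directions*. Probabilities are outer probabilities where necessary.

### 2.2 Working example

Let $X$ be uniform on $[0,1]$. Let $Y$ be independent of $X$, with mean zero and variance $\sigma_Y^2\in(0,\infty)$. We test that $E(Y\mid X)=0$ using $n$ independent observations.

The basis consists of $\sqrt2\cos(2\pi jx)$ and $\sqrt2\sin(2\pi jx)$ for $j\le d$. The roughness $J$ weights squared coefficients at frequency $j$ by $(2\pi j)^r$, where $r>1$. HCS use $r=4$. Write $\mathbf B$ for the design matrix and $\mathbf J$ for the diagonal matrix of these weights. The procedure in Sections 5.1–5.3 of HCS is as follows.

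1. Compute the ridge coefficients $\hat{\mathbf a}=(\mathbf B^\top\mathbf B+n\lambda\mathbf J)^{-1}\mathbf B^\top\mathbf Y$, choosing $\lambda$ by cross-validation. Let $\mathbf V=n^{-1}\sum_i\hat\varepsilon_i^2\mathbf B_i\mathbf B_i^\top$, where the $\hat\varepsilon_i$ are the residuals.
2. Set $\gamma_n=\hat{\mathbf a}^\top\mathbf J\hat{\mathbf a}/\hat{\mathbf a}^\top\mathbf V\hat{\mathbf a}$. Choose $\lambda_1$ so that this ratio, evaluated at $(\mathbf V+\lambda_1\mathbf J)^{-1}\mathbf B^\top\mathbf Y$ in place of $\hat{\mathbf a}$, matches $\gamma_n$.
3. Compare the penalized supremum statistic $\mathbf Y^\top\mathbf B(\mathbf V+\lambda_1\mathbf J)^{-1}\mathbf B^\top\mathbf Y$ with its Gaussian multiplier bootstrap distribution, holding $\lambda_1$ fixed.

We use leave-one-out cross-validation and let both penalties range over $[0,\infty]$. Scale-invariant quantities at an infinite penalty are defined as limits. In step 2 we take the closest match if there is no exact one. Call the resulting p-value $p_{n,d}$.

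To describe its limit, let $\xi=(\xi_{j1},\xi_{j2})_{j\ge1}$ have independent standard normal entries. The variables $E_j:=(\xi_{j1}^2+\xi_{j2}^2)/2$ are then independent standard exponentials. Writing $\lambda=(2\pi k)^{-r}$ with $k\ge0$, define
$$
w_j(k):=\frac{k^r}{k^r+j^r},\qquad v_j(k):=\frac{k^r+1}{k^r+j^r},\qquad Q_k:=\sum_{j\ge1}v_j(k)E_j .
$$
The $w_j$ are the shrinkage factors of the fit, and the $v_j$ are the same factors normalized so that $v_1=1$. Let $p(k)$ be the upper-tail p-value of $Q_k$, which is uniform for each fixed $k$.

We consider the two criteria
$$
\mathcal C_1(k):=\sum_j\{w_j-(w_j-w_j^2/2)E_j\},\qquad \mathcal C_0(k):=\sum_j\{-\log(1-w_j)-w_jE_j\}.
$$
The first is Mallows' criterion. The second is, up to an additive constant, the negative log marginal likelihood under the Gaussian prior that corresponds to the penalty. For $\nu\in\{0,1\}$, let $\hat k$ be the almost surely unique minimizer of $\mathcal C_\nu$, and set $\hat p:=p(\hat k)$. Result 1 in the Supplementary Material shows that, with $\nu=1$,
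$$
\lim_{d\to\infty}\lim_{n\to\infty}P(p_{n,d}\le\alpha)=P(\hat p\le\alpha) \tag{1}
$$
for all but countably many $\alpha$.

### 2.3 General strategy

For arbitrary rules, we track the point $(u_\gamma,N_\gamma)$ as the class grows. We show that the probability of entering a region under a decreasing curve is at most the area of that region.

For cross-validation, the guiding picture is as follows. For fixed $k>0$, $Q_k$ is a likelihood ratio statistic against a Gaussian process alternative, as in Cox et al. (1988). Ridge regression with the same $k$ is the Bayes rule under that alternative. Given a false rejection, the data resemble a draw from the alternative, so cross-validation tends to select a value near $k$. Each unit interval of $k^{1/2}$ therefore contributes a fixed multiple of $\alpha$ to the type I error, until $k$ is so large that the resemblance fails. Our proof locates this cutoff. It combines a change of measure with a local limit theorem, in the spirit of Siegmund and Yakir (2000).

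## 3 Type I error under arbitrary selection

### 3.1 A maximal inequality

We use one classical property of Gaussian maxima, which goes back to Ylvisaker (1965) and Tsirelson (1975); see also Chernozhukov et al. (2015).

**Lemma 1.** *Let $T$ be the supremum of the absolute values of countably many jointly Gaussian standard normal variables. Then the distribution function of $u(T)$ is concave and continuous on $(0,1]$.*

Below, the *independent case* means that $\mathcal H_m$, $m=1,2,\ldots$, consists of the first $m$ of a sequence of directions with independent scores.

**Theorem 1.** *For every nonincreasing function $\psi:(0,1]\to[0,\infty)$,*
$$
P\{N_\gamma\le\psi(u_\gamma)\text{ for some }\gamma\}\le\int_0^1\psi(u)\,du .
$$
*In the independent case, this probability is at least $1-\exp\{-\int_0^1\lfloor\psi(u)\rfloor\,du\}$.*

Neither the number of classes nor the covariance of $\mathbb G$ enters the bound. Particular choices of $\psi$ give the cost of ignoring selection and the form of a valid correction.

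**Corollary 1.**

*(a) For $\alpha\in(0,1)$ and $N\ge1$,*
$$
P(p_\gamma\le\alpha\text{ and }N_\gamma\le N\text{ for some }\gamma)\le\alpha(1+\log N).
$$
*In the independent case, this probability is at least $1-e^{-\alpha\log N}$.*

*(b) Let $\varphi:[1,\infty)\to(0,\infty)$ be nondecreasing, and set $\tilde p:=\inf_\gamma p_\gamma\varphi(N_\gamma)$. If*
$$
\frac1{\varphi(1)}+\int_1^\infty\frac{dN}{N\varphi(N)}\le1,
$$
*then $P(\tilde p\le\alpha)\le\alpha$ for every $\alpha$. If the integral diverges, then $\tilde p=0$ almost surely in the independent case.*

For example, $\varphi(N)=2(1+\log N)^2$ is always valid, while no multiple of $1+\log N$ is. The logarithm in (a) comes from a harmonic sum, as in Benjamini and Yekutieli (2001). The integral condition resembles the one for calibrating running maxima of martingales (Shafer et al., 2011), although no martingale is involved here.

### 3.2 Extension to the bootstrap test

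Let $u_{n,\gamma}$ be defined from $\mathbb G_n$ as $u_\gamma$ is from $\mathbb G$. Let $p_{n,\gamma}$ be the larger of $u_{n,\gamma}$ and the bootstrap p-value for the fixed class $\mathcal H_\gamma$, and set $N_{n,\gamma}:=p_{n,\gamma}/u_{n,\gamma}$.

**Theorem 2.** *Suppose that all classes lie in a class $\bar{\mathcal H}$. Suppose also that, in $\ell^\infty(\bar{\mathcal H})$, $\mathbb G_n$ converges weakly to a tight $\mathbb G$ and its bootstrap version converges weakly to $\mathbb G$ conditionally in outer probability. Then, for $\psi$ as in Theorem 1,*
$$
\limsup_{n\to\infty}P\{N_{n,\gamma}\le\psi(u_{n,\gamma})\text{ for some }\gamma\}\le\int_0^1\psi(u)\,du .
$$

These hypotheses are the conclusions of Lemma 1 and Theorem 1 of HCS, after studentization. The upper bounds of Corollary 1 therefore hold asymptotically for any risk functional to which those results apply, however $\gamma$ is selected.

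## 4 Type I error under cross-validation

### 4.1 The penalized supremum statistic

We return to the working example. With $w(s):=1/(1+s^r)$, define
$$
I:=\int_0^\infty w=\frac{\pi/r}{\sin(\pi/r)},\qquad M_i:=\int_0^\infty w^2(1-w)^i=\frac1r\,\mathrm{Beta}\Big(i+\frac1r,\,2-\frac1r\Big),
$$
and the following constants.

| Criterion | $\kappa$ | $\rho$ | $\beta$ |
|---|---|---|---|
| Cross-validation ($\nu=1$) | $r/(3r-1)$ | $(3r-1)/(r-1)$ | $M_0I^{r/(r-1)}$ |
| Marginal likelihood ($\nu=0$) | $1/(r+1)$ | $(r+1)/(r-1)$ | $I^{r/(r-1)}$ |

**Theorem 3.** *For every $r>1$ and $\nu\in\{0,1\}$, as $\alpha\to0$,*
$$
P(\hat p\le\alpha)\sim K\,\alpha\{\log(1/\alpha)\}^{\kappa},\qquad 
K:=\frac{2rM_\nu}{(2\pi M_{2\nu})^{1/2}}\;\Gamma\Big(1+\frac1{2\rho}\Big)\Big(\frac{2M_{2\nu}}{\beta^2}\Big)^{1/(2\rho)} .
$$
*Moreover, conditionally on $\hat p\le\alpha$, the variable $\hat k^{1/2}/\{\log(1/\alpha)\}^\kappa$ converges in distribution. The limit has density proportional to $\exp\{-\beta^2\tau^{2\rho}/(2M_{2\nu})\}$ on $\tau>0$.*

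For $r=4$, cross-validation gives $\kappa=4/11$ and $K\approx1.08$, while marginal likelihood gives $\kappa=1/5$ and $K\approx2.80$. The exponent is larger for cross-validation at every $r>1$.

By (1), multiplying the implemented p-value by a constant cannot make it valid for all levels and truncations. This does not contradict the theorems of HCS. It shows that their hypothesis of convergent tuning fails at the zero null.

### 4.2 The exact supremum statistic

In the limit experiment, $\mathbb G(h)=\langle\xi,h\rangle$ and $\mathcal H_\gamma=\{h:\|h\|=1,\ J(h)\le\gamma\}$, where $\|\cdot\|$ is the $\ell_2$ norm. The fitted direction $h_k$ is the unit vector proportional to $(v_j(k)\xi_{ji})_{j,i}$. Write $\gamma(k):=J(h_k)$ for its roughness.

**Lemma 2.** *Almost surely, for every $k$, we have $T_{\gamma(k)}=\langle\xi,h_k\rangle$ and $p_{\gamma(k)}\le p(k)$.*

Using the exact supremum over the selected class is thus at least as anti-conservative as using the penalized statistic. Theorem 1 limits how much worse it can be.

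**Corollary 2.** *There is a constant $C$, depending only on $r$, such that as $\alpha\to0$,*
$$
\{K+o(1)\}\,\alpha\{\log(1/\alpha)\}^\kappa\le P\{p_{\gamma(\hat k)}\le\alpha\}\le C\alpha\log(1/\alpha).
$$

## 5 Implementation and practical considerations

Suppose that a class has been selected from a nested family by any means, including inspection of the results. Let $T$ be the observed studentized supremum and $p$ its p-value as in Section 3.2. Then
$$
2p\,[1+\log\{p/u(T)\}]^2 \tag{2}
$$
is an asymptotically valid p-value, and it needs no further resampling. Inverting (2) gives a valid confidence region even if a different member of the family is selected for each null value.

Because (2) protects against every rule, it can be quite conservative for a given one. When the rule is fixed in advance, the null law of the naive p-value can be used instead. In the working example, its limit involves no unknown parameter and can be simulated from exponential variables.

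## 6 Discussion

Tuning the class of directions on the test data affects the level of the restricted score test even in the limit. The inflation is at most logarithmic in the effective number of directions. Under cross-validation it is asymptotic to a constant times an explicit fractional power of $\log(1/\alpha)$.

Our results have several limitations. Theorem 3 concerns a uniform design, homoskedastic errors and the limits $n\to\infty$, $d\to\infty$ and $\alpha\to0$, in that order. For cross-validation with $r=4$, its formula gives $0.081$ at $\alpha=0.05$, but we have no error bound at such levels. In particular, the theorem does not rank the two criteria at conventional levels. For the exact supremum statistic we have only the two bounds of Corollary 2. Finally, Theorem 1 relies on the studentized supremum and does not cover the $L_2$ norm that HCS also propose.

## Supplementary material

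Throughout, $c$ and $C$ denote positive constants that depend only on $r$ and may change from line to line.

### PART I: Additional technical details

**Size of the selected parameter.** A superscript $(d)$ indicates that sums are restricted to $j\le d$, and we allow $d=\infty$. Set
$$
\delta_0:=\frac1{32I},\qquad W:=\sup_{m\ge0}\sum_{j\le m}(E_j-1-\delta_0).
$$
The maximal inequality for an exponential supermartingale gives $P(W>x)\le e^{-cx}$. For any summable nonincreasing sequence $g_j\in[0,1]$, summation by parts gives
$$
\sum_jg_jE_j\le(1+\delta_0)\sum_jg_j+W. \tag{3}
$$

**Lemma 3.** *The criterion $\mathcal C^{(d)}_\nu$ has an almost surely unique minimizer $\hat k^{(d)}$, and $\min(\hat k^{(d)},d)\le\max(1,32W)$. Here $k=\infty$ is allowed when $d<\infty$.*

**Proof of Lemma 3.** Apply (3) with $g_j=w_j-w_j^2/2$ if $\nu=1$. If $\nu=0$, apply it with $g_j=w_j$ and use $-\log(1-w)\ge w+w^2/2$. In both cases, for $k\ge1$,
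$$
\mathcal C_\nu^{(d)}(k)\ge\frac12\sum_{j\le d}w_j^2-\delta_0\sum_{j\le d}w_j-W\ge\frac{\min(k,d)}{32}-W .
$$
The last step uses $\sum_{j\le d}w_j^2\ge\min(k,d)/8$ and $\sum_{j\le d}w_j\le I\min(k,d)$. Since the criterion is continuous and vanishes at zero, a minimizer exists and obeys the stated bound.

Given $E_2,E_3,\ldots$, the minimum value is a finite concave function of $E_1$, and so is differentiable almost everywhere. At a point of differentiability, all minimizers give $E_1$ the same coefficient. This coefficient is strictly monotone in $k$, which proves uniqueness. ∎

**Limit of the implemented test.** The next result implies (1).

**Result 1.** *Let $\nu=1$. For fixed $2\le d<\infty$, $p_{n,d}$ converges in distribution to $\hat p^{(d)}$. As $d\to\infty$, $\hat p^{(d)}\to\hat p$ almost surely.*

**Proof of Result 1.** We have $\Sigma_n:=\mathbf B^\top\mathbf B/n\to\mathbf I$ in probability, and $\xi_n:=\mathbf B^\top\mathbf Y/(\sigma_Yn^{1/2})$ is asymptotically standard normal. Put $\mathbf A_\lambda:=(\Sigma_n+\lambda\mathbf J)^{-1}$. Uniformly in $i$ and $\lambda$, the fitted values are $O_P(n^{-1/2})$ and the leverages $H_{ii}=\mathbf B_i^\top\mathbf A_\lambda\mathbf B_i/n$ are $O_P(n^{-1})$. It follows that $\mathbf V\to\sigma_Y^2\mathbf I$ in probability and that, uniformly in $\lambda$,
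$$
\sum_i\frac{\hat\varepsilon_i^2}{(1-H_{ii})^2}-\sum_iY_i^2=\sigma_Y^2\{\xi_n^\top(\mathbf A_\lambda\Sigma_n\mathbf A_\lambda-2\mathbf A_\lambda)\xi_n+2\operatorname{tr}\mathbf A_\lambda\}+o_P(1).
$$
The first sum is the leave-one-out criterion.

Pass to an almost sure representation. The right side converges uniformly on $[0,\infty]$ to $4\sigma_Y^2\mathcal C_1^{(d)}$. By Lemma 3, the selected penalty converges to $\hat\lambda:=(2\pi\hat k^{(d)})^{-r}$.

The ratio in step 2 converges, uniformly in $\lambda_1$, to $\sigma_Y^{-2}$ times the roughness of the limiting fitted direction with penalty $\lambda_1/\sigma_Y^2$. This roughness is continuous and strictly monotone in the penalty, because $v_j/v_i$ strictly increases with $k$ for $j>i$. Hence $\lambda_1/\sigma_Y^2\to\hat\lambda$. The bootstrap score vector is conditionally centered Gaussian, with covariance tending to $\sigma_Y^2\mathbf I$. Since $Q_k^{(d)}$ has a continuous law, $p_{n,d}\to\hat p^{(d)}$.

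For $d>\max(1,32W)$, Lemma 3 confines $\hat k^{(d)}$ to a compact interval that does not depend on $d$. On this interval, the truncated criteria, statistics and distribution functions converge uniformly to their untruncated versions. Uniqueness of $\hat k$ gives the second claim. ∎

**Log-concave densities.** We use three facts about densities on the line. They apply to sums of independent exponential variables, which are log-concave.

* **(L1)** A log-concave density $f$ with mean zero and variance $\sigma^2$ satisfies $f\le1/\sigma$ and $f(0)\ge1/(8\sigma)$. It puts mass at least $1/e$ on each side of zero (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5).
* **(L2)** For such $f$, $f(y)/f(0)\to1$ as $y/\sigma\to0$, uniformly in $f$. Indeed, take $\sigma=1$. By (L1) and Chebyshev's inequality, $f$ exceeds an absolute constant somewhere in each of $[-3,-0.1]$ and $[0.1,3]$. So $\log f$ is concave and uniformly bounded on $[-0.1,0.1]$, and hence uniformly Lipschitz near zero.
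* **(L3)** If log-concave laws converge weakly to the standard normal law, their densities converge uniformly (Cule and Samworth, 2010, Proposition 2).

### PART II: Proofs of the main results

**Proof of Lemma 1.** First take a finite family. Include the negatives and remove duplicates, so that $T=\max_iG_i$. Write $\rho_{ij}$ for the correlations. Conditioning on the maximizing variable shows that $T$ has density
$$
\phi(t)\sum_iP\{G_j-\rho_{ij}G_i\le(1-\rho_{ij})t\text{ for all }j\},\qquad t>0 .
$$
The sum is nondecreasing in $t$, and $u'(t)=-2\phi(t)$. Thus $u(T)$ has a nonincreasing density.

For a countable family, $x\mapsto P\{u(T)<x\}$ is an increasing limit of concave functions. It is therefore concave and nondecreasing. Since it is also at least $x$, it is continuous on $(0,1]$. ∎

**Proof of Theorem 1.** Fix $\delta>0$ and put $s_i:=(1+\delta)^{-i}$ for $i\ge0$. Call $u$ *feasible* for $\gamma$ if $F_\gamma(u)\le u\psi(u)$. The event of interest is that $u_\gamma$ is feasible for some $\gamma$, so we may discard indices with no feasible point.

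Let $i(\gamma)$ be the least $i$ such that $(s_{i+1},s_i]$ contains a feasible point. Because $F_\gamma$ increases with $\gamma$, $i(\gamma)$ is nondecreasing. Let $i_1<i_2<\cdots$ be its values, and set $t_l:=s_{i_l}$. Let $u^{(l)}$ be the unadjusted p-value for the union of the classes with $i(\gamma)=i_l$, and let $F^{(l)}$ be its distribution function. Then $u^{(l)}$ is nonincreasing in $l$, and our event implies that $u^{(l)}\le t_l$ for some $l$.

If $i(\gamma)=i_l$, there is a feasible $u\in(t_l/(1+\delta),t_l]$. By concavity,
$$
F_\gamma(t_l)/t_l\le F_\gamma(u)/u\le\psi\{t_l/(1+\delta)\}=:\psi_l .
$$
Passing to the increasing union gives $F^{(l)}(t_l)\le t_l\psi_l$. A second use of concavity gives
$$
P(t_{l+1}<u^{(l)}\le t_l)\le(t_l-t_{l+1})\psi_l .
$$

Suppose that $u^{(l)}\le t_l$ for some $l\le m$, and consider the largest such $l$. Either $l=m$, or $t_{l+1}<u^{(l+1)}\le u^{(l)}\le t_l$. The probability of this is at most
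$$
t_m\psi_m+\sum_{l<m}(t_l-t_{l+1})\psi_l\le\int_0^1\psi\Big(\frac u{1+\delta}\Big)du\le(1+\delta)\int_0^1\psi .
$$
Letting $m$ increase and then $\delta\to0$ proves the upper bound.

In the independent case, $N_m\le m$. Let $b_m$ be the length of the interval $\{\psi\ge m\}$. If the $m$th direction has individual p-value below $b_m$, then $\psi(u_m)\ge m\ge N_m$. These events are independent, with probabilities $b_m$ summing to $\int_0^1\lfloor\psi\rfloor$. The lower bound follows. ∎

**Proof of Corollary 1.** For (a), take $\psi(u)=\min(\alpha/u,N)\,1\{u\le\alpha\}$. Then $\int\psi=\alpha(1+\log N)$ and $\int\lfloor\psi\rfloor=\alpha\sum_{m\le N}1/m\ge\alpha\log N$.

For (b), let $g(N):=1/\{N\varphi(N)\}$ and $\psi(u):=\sup\{N\ge1:u\le\alpha g(N)\}$, with $\sup\emptyset=0$. If $p_\gamma\varphi(N_\gamma)\le\alpha$, then $N_\gamma\le\psi(u_\gamma)$. Also, $\int\psi\le\alpha\{g(1)+\int_1^\infty g\}\le\alpha$. Hence $P(\tilde p<\alpha)\le\alpha$ for every $\alpha$, which gives the first claim.

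If $\int_1^\infty g=\infty$, then in the independent case the $m$th individual p-value is at most $\alpha g(m)$ for some $m$, almost surely. For this $m$, we have $p_m\varphi(N_m)\le u_m m\varphi(m)\le\alpha$. As $\alpha$ is arbitrary, $\tilde p=0$. ∎

**Proof of Theorem 2.** Regard $u_\gamma$ and $N_\gamma=F_\gamma(u_\gamma)/u_\gamma$ as functions of a path $x\in\ell^\infty(\bar{\mathcal H})$. The maps $x\mapsto\sup_{\mathcal H_\gamma}|x|$ are all 1-Lipschitz. By concavity, $F_\gamma$ has slope at most $1/u$ at $u$, so the functions $t\mapsto F_\gamma\{u(t)\}$ are equicontinuous on bounded intervals.

Bootstrap convergence in the bounded Lipschitz metric therefore implies that the bootstrap tail functions converge in probability, uniformly in $\gamma$ and in bounded $t$. Since $\sup_{\bar{\mathcal H}}|\mathbb G_n|=O_P(1)$, we obtain
$$
\sup_\gamma|N_{n,\gamma}-N_\gamma(\mathbb G_n)|=o_P(1).
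$$
For $\delta>0$, it thus suffices to bound the probability that $\mathbb G_n$ lies in
$$
\mathcal A:=\{x:N_\gamma(x)\le\psi(u_\gamma(x))+\delta\text{ for some }\gamma\}.
$$

Let $x$ lie in the closure of $\mathcal A$. There is an $x'\in\mathcal A$ such that $u_\gamma(x)$ and $u_\gamma(x')$ are within a factor $1+\delta$ for every $\gamma$. Since $F_\gamma(u)$ increases and $F_\gamma(u)/u$ decreases, $N_\gamma(x)\le(1+\delta)N_\gamma(x')$. Hence $N_\gamma(x)\le\psi_\delta(u_\gamma(x))$ for some $\gamma$, where
$$
\psi_\delta(u):=(1+\delta)[\psi\{u/(1+\delta)\}+\delta].
$$
The portmanteau theorem and Theorem 1 bound the upper limit by $\int\psi_\delta$. Now let $\delta\to0$. ∎

**Proof of Theorem 3.** Write $L:=\log(1/\alpha)$ and $z_*:=L^\kappa$. For both criteria, $1/(2r)<\kappa<1/2$. We index all objects by $z=k^{1/2}$, and we take $\alpha$ small throughout.

Almost surely $E_j=O(\log j)$, so our series may be differentiated term by term. This gives $\mathcal C_\nu'(z)=-2rD(z)$, where
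$$
D(z):=\frac1z\sum_jw_j(1-w_j)^\nu\{(1-w_j)E_j-1\}.
$$

For a constant $\eta\in(0,1)$ chosen in Step 3, put
$$
\Pi(z):=\alpha^{-1}P(z\le\hat z<z+\eta,\ \hat p\le\alpha).
$$
By Lemma 3, $P(\hat z>C_0L^{1/2})\le\alpha$ for a constant $C_0$. Let $\phi_M$ denote the $N(0,M)$ density. We will prove that
$$
\Pi(z)\le Ce^{-cz/z_*}\qquad\text{for }0\le z\le C_0L^{1/2}, \tag{4}
$$
$$
\Pi(z)\to2r\eta M_\nu\,\phi_{M_{2\nu}}(\beta\tau^\rho)\qquad\text{if }z/z_*\to\tau\in(0,\infty). \tag{5}
$$
Summing over $z=0,\eta,2\eta,\ldots$ and using dominated convergence then gives
$$
\frac{P(\hat p\le\alpha)}{\alpha z_*}\to2rM_\nu\int_0^\infty\phi_{M_{2\nu}}(\beta\tau^\rho)\,d\tau=K .
$$
Restricting the sum to $z\le\tau z_*$ gives the conditional limit law. In what follows, $w_j$ and $v_j$ without an argument are evaluated at $z$, and $k=z^2$.

*Step 1: change of measure.* Let $q_z$ be the upper $\alpha$-quantile of $Q_z$. By (L1), it exceeds the mean of $Q_z$. As $v_1=1$, there is a unique $t\in(0,1)$ such that
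$$
\sum_jv_jm_j=q_z,\qquad m_j:=\frac1{1-tv_j}.
$$
Let $\mathbb Q$ make the $E_j$ independent exponentials with means $m_j$. Define
$$
e_j:=E_j/m_j-1,\qquad \ell_j:=m_j-1,\qquad S:=t(Q_z-q_z)=\langle\ell,e\rangle,\qquad \sigma:=\|\ell\|.
$$
Under $\mathbb Q$, the variable $S$ has a log-concave density $f$ with mean zero and variance $\sigma^2$. Moreover,
$$
dP/d\mathbb Q=e^{-S-\Lambda},\qquad \Lambda:=\sum_j\{\ell_j-\log(1+\ell_j)\}.
$$
In particular, $\alpha=e^{-\Lambda}\int_0^\infty e^{-y}f(y)\,dy$.

By (L1) and Chebyshev's inequality, this integral is at least $ce^{-3\sigma}$. Since $\Lambda\le\sigma^2/2$, we conclude that $\sigma\to\infty$ uniformly in $z$. Facts (L1) and (L2) now give $\alpha\sim e^{-\Lambda}f(0)$, so $L=\Lambda+\log\sigma+O(1)$. The inequality $\ell-\log(1+\ell)\ge\min(\ell,\ell^2)/4$ gives $\sigma^2\le4\Lambda+16\Lambda^2$. Therefore $\Lambda\sim L$ uniformly in $z$.

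Define the finite measures
$$
\mathbb M_y:=\{f(y)/f(0)\}\,\mathbb Q(\,\cdot\mid S=y),
$$
using the conditional law obtained by solving $S=y$ for $e_1$. Their masses are at most 8 and tend to one uniformly for bounded $y$. Uniformly over $z$ and events $\mathcal E$,
$$
P(\mathcal E)/\alpha=\{1+o(1)\}\int e^{-y}\,\mathbb M_y(\mathcal E)\,dy. \tag{6}
$$

*Step 2: a conditional maximal inequality.* Let $a$ be summable with $\|a\|_\infty\le1/2$. Let $f_a$ be the density of $S$ when the $1+e_j$ are independent exponentials with means $1/(1-a_j)$. Its standard deviation is at least $2\sigma/3$. By exponential tilting and (L1),
$$
\int e^{\langle a,e\rangle}\,d\mathbb M_y=\frac{f_a(y)}{f(0)}\prod_j\frac{e^{-a_j}}{1-a_j}\le12\,e^{\|a\|^2}. \tag{7}
$$

Now let $g$ be a smooth $\ell_1$-valued path on an interval containing $s_0$, with $\|g(s_0)\|+\int\|g'\|\le V$. We have
$$
\sup_s|\langle g(s),e\rangle|\le|\langle g(s_0),e\rangle|+\int|\langle g'(s),e\rangle|\,ds .
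$$
After division by $2V$, the right side is at most an average of variables $|\langle a,e\rangle|$ with $\|a\|\le1/2$. Jensen's inequality, (7) and Markov's inequality yield, for every $y$ and $x$,
$$
\mathbb M_y\Big\{\sup_s|\langle g(s),e\rangle|\ge x\Big\}\le Ce^{-x/(2V)}. \tag{8}
$$

*Step 3: neighboring tests.* For $0\le s\le\eta$, set $a_j(s):=tm_j\{v_j(z+s)-v_j\}$ and $\Delta(s):=\langle a(s),e\rangle$. There is a deterministic $\omega(s)$ such that the test at $z+s$ rejects exactly when
$$
S+\Delta(s)\ge\omega(s). \tag{9}
$$
Direct differentiation gives
$$
v_j'(\zeta)=\frac{2r\zeta^{2r-1}}{\zeta^{2r}+1}\,v_j(\zeta)\{1-v_j(\zeta)\}.
$$
Also, $m_j\{1-v_j(z+s)\}\le1$ and $\|v(\zeta)\|\le C(1+\zeta)$. Hence $\|a'(s)\|\le C$. Fix $\eta$ so small that $\int_0^\eta\|a'\|\le1/8$. Then $R:=\sup_s|\Delta(s)|$ satisfies $\mathbb M_y(R\ge x)\le Ce^{-4x}$, by (8).

Next we show that $\omega(s)\ge-C$. Suppose that $\omega(s)\le-2B$. Then (9) holds whenever $S\in[-B,1-B]$ and $R\le B$. Since (9) has $P$-probability $\alpha$, (6) gives
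$$
1\ge e^{B-1}\{1-o(1)-Ce^{-4B}\},
$$
which is false for a sufficiently large constant $B$.

Rejection anywhere in $[z,z+\eta]$ therefore requires $R\ge-S-C$. For any event that entails such a rejection, the integrand in (6) is at most
$$
Ce^{-y}\min(1,e^{4y}). \tag{10}
$$
The Cauchy–Schwarz inequality also gives
$$
\Pi(z)\le C\sup_y\mathbb M_y(z\le\hat z<z+\eta)^{1/2}\le C. \tag{11}
$$
This proves (4) for $z\le z_*$.

*Step 4: drift of the criterion.* In this step, either $z_*\le z\le C_0L^{1/2}$ or $z/z_*\to\tau\in(0,\infty)$. In both cases $k^r/L\to\infty$. Set $x_j:=(j/k)^r$ and $\epsilon:=1-t/w_1<1$. Then
$$
m_j=\frac{1+x_j}{x_j+\epsilon},\qquad \ell_j=\frac{1-\epsilon}{x_j+\epsilon}.
$$
For fixed $k$, $\Lambda$ is a decreasing function of $\epsilon$, and its value at $\epsilon=k^{-r}$ is at least $k^r/16$. Since $\Lambda\sim L$, it follows that $\epsilon>k^{-r}$. Put $j_*:=k\epsilon^{1/r}>1$.

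If $\epsilon\le1/2$, then $\ell_j\ge1/(4\epsilon)$ for $j\le j_*$, while $\sum_j\ell_j\le Ij_*/\epsilon$. Thus $\Lambda\asymp j_*/\epsilon$. If $\epsilon>1/2$, then $\Lambda\le Ck$, so that $k\asymp L$. In either case,
$$
\epsilon\asymp(k/L)^{r/(r-1)}. \tag{12}
$$

For $\zeta>0$, write $\tilde w_j:=w_j(\zeta)$. We have the identities
$$
(1-w_j)m_j=1-\frac{\epsilon}{x_j+\epsilon},\qquad \frac{1-\tilde w_j}{1-w_j}-1=\{(z/\zeta)^{2r}-1\}\tilde w_j .
$$
They give $D(\zeta)=\mu(\zeta)-b(\zeta)+\langle g(\zeta),e\rangle$, where
$$
\mu(\zeta):=\frac{(z/\zeta)^{2r}-1}{\zeta}\sum_j\tilde w_j^2(1-\tilde w_j)^\nu,\qquad 
b(\zeta):=\frac1\zeta\sum_j\frac{\tilde w_j(1-\tilde w_j)^{\nu+1}}{1-w_j}\,\frac{\epsilon}{x_j+\epsilon},
$$
and $g_j(\zeta):=\tilde w_j(1-\tilde w_j)^{\nu+1}m_j/\zeta$.

The logarithmic derivatives of $\tilde w_j$ and $1-\tilde w_j$ are at most $2r/\zeta$ in absolute value. Hence $|b'|\le Cb/\zeta$ and $|g_j'|\le Cg_j/\zeta$. For $\zeta\ge z/2$ we have $(1-\tilde w_j)m_j\le C$, so $\|g(\zeta)\|\le C$. By (8),
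$$
\mathbb M_y\Big\{\sup_{[\zeta,2\zeta]}|\langle g,e\rangle|\ge x\Big\}\le Ce^{-cx}\qquad(\zeta\ge z/2). \tag{13}
$$

At $\zeta=z$,
$$
b(z)=\frac1z\sum_jw_j(1-w_j)^\nu\frac{\epsilon}{x_j+\epsilon}.
$$
If $\nu=1$, the terms with $k\le j\le2k$ give $b(z)\ge cz\epsilon$. If $\nu=0$, the terms with $j\le j_*$ give $b(z)\ge cz\epsilon^{1/r}$. By (12), $b(z)\ge c(z/z_*)^\rho$ in both cases.

If $\hat z\in[z,z+\eta)$, then $D(\hat z)=0$ and $\mu(\hat z)\le0$, so $\langle g(\hat z),e\rangle\ge cb(z)$. Since $\rho>1$, (11) and (13) complete the proof of (4).

*Step 5: a conditional central limit theorem.* From now on, $z/z_*\to\tau\in(0,\infty)$. By (12), $\epsilon\to0$ and $j_*\to\infty$. Riemann sums give $\sum_j\ell_j\sim Ij_*/\epsilon$, while
$$
\sum_j\log(1+\ell_j)\le\sum_j\log(1+1/x_j)\le Ck=o(L).
$$
Thus $\epsilon\sim(Ik/L)^{r/(r-1)}$. Riemann sums also give $b(z)\sim M_0z\epsilon$ if $\nu=1$, and $b(z)\sim Iz\epsilon^{1/r}$ if $\nu=0$. In both cases,
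$$
b(z)\to b_*:=\beta\tau^\rho .
$$

Fix $y$, and define
$$
U_1:=z^{-1}\langle w,e\rangle,\qquad U_2:=z^{-1}\langle w(1-w)^\nu,e\rangle .
$$
Any fixed linear combination of these is $\langle a,e\rangle$ with $\|a\|_\infty=O(1/z)$ and $\|a\|=O(1)$. For this $a$, the product in (7) is $\exp\{\|a\|^2/2+o(1)\}$.

We have $\sigma\ge cj_*^{1/2}/\epsilon$ and $\max_j\ell_j\le1/\epsilon=o(\sigma)$. Under the density $f_a$, the variable $S/\sigma$ has variance tending to one, and its mean is
$$
O\Big(\sum_j\ell_j/(z\sigma)\Big)=O(\epsilon^{1/(2r)}).
$$
By Lyapunov's theorem, $S/\sigma$ is asymptotically standard normal under both $f$ and $f_a$. Fact (L3) gives $f_a(y)/f(0)\to1$.

The moment generating functions in (7) therefore converge. Under $\mathbb M_y$, the pair $(U_1,U_2)$ converges weakly to a centered Gaussian pair $(G_1,G_2)$ with
$$
\operatorname{var}G_1=M_0,\qquad \operatorname{cov}(G_1,G_2)=M_\nu,\qquad \operatorname{var}G_2=M_{2\nu}.
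$$

Both $za_j'(s)$ and $zg_j(z)$ are bounded by $Cw_j$. Where $j/k$ stays in a compact subset of $(0,\infty)$, they differ by $o(1)$ from $2rw_j$ and $w_j(1-w_j)^\nu$, respectively. Hence
$$
\sup_{s\le\eta}\|a'(s)-2rw/z\|\to0,\qquad \|g(z)-w(1-w)^\nu/z\|\to0 .
$$
Near $z$ we also have $\|g'\|\le C/z$. By (8), for each fixed $B$,
$$
\sup_{0\le s\le\eta}|\Delta(s)-2rsU_1|\to0,\qquad \sup_{|s|\le B}|D(z+s)-(U_2-b_*-2rM_\nu s)|\to0 \tag{14}
$$
in $\mathbb M_y$-measure.

*Step 6: localization of the minimizer.* We show that $D>0$ on $(0,z-B]$ and $D<0$ on $[z+B,\infty)$, except on a set of $\mathbb M_y$-measure at most $Ce^{-cB}+o(1)$, for each large fixed $B$. We treat three ranges of $\zeta$.

(i) For $\zeta\ge z$, we have $\mu(\zeta)-b(\zeta)\le-c(\zeta-z)$. For $z/2\le\zeta\le z$, we have $\mu(\zeta)-b(\zeta)\ge c(z-\zeta)-O(1)$. Apply (13) on the intervals $[2^iz,2^{i+1}z]$, $i\ge-1$. The measure of a wrong sign at some $\zeta\ge z/2$ with $|\zeta-z|\ge B$ is at most $Ce^{-cB}+C\sum_{i\ge1}e^{-c2^iz}$.

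(ii) For $B\le\zeta\le z/2$, put $\tilde x_j:=(j/\zeta^2)^r$, so that $x_j\le\tilde x_j/4$. The mean $m_j$ decreases in both $x_j$ and $\epsilon$. Once $\epsilon\le\epsilon_0<1$, we therefore have
$$
(1-\tilde w_j)m_j\ge\chi(\tilde x_j),\qquad \chi(x):=\frac{x(4+x)}{(1+x)(x+4\epsilon_0)}\le4 .
$$
As $\epsilon_0\to0$, the integral $\int_0^\infty w(s)\{1-w(s)\}^\nu\{\chi(s^r)-1\}\,ds$ tends to $3M_\nu$. Fix $\epsilon_0$ so that it is positive. Since $1+e_j\ge0$,
$$
D(\zeta)\ge\frac1\zeta\sum_j\tilde w_j(1-\tilde w_j)^\nu\{\chi(\tilde x_j)(1+e_j)-1\}\ge c\zeta+\langle\tilde g(\zeta),e\rangle ,
$$
where $\tilde g_j:=\tilde w_j(1-\tilde w_j)^\nu\chi(\tilde x_j)/\zeta$. Here $\|\tilde g\|\le C$ and $|\tilde g_j'|\le C\tilde g_j/\zeta$. Applying (8) on dyadic intervals bounds the measure of a wrong sign by $C\sum_{i\ge0}e^{-c2^iB}$.

(iii) For $0<\zeta\le B$,
$$
\zeta D(\zeta)\ge\tilde w_1\Big\{(1-\tilde w_1)^2E_1-\sum_jv_j(\zeta)\Big\},
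$$
which is positive once $E_1$ exceeds a constant $C_B$. Given $E_1$, the density of $S$ is at most $(\sigma^2-\ell_1^2)^{-1/2}\le2/\sigma$. Hence
$$
\mathbb M_y(E_1\le C_B)\le16\,\mathbb Q(E_1\le C_B)\le16C_B/m_1\to0 .
$$

These three bounds prove the claim. Outside the exceptional set, $\hat z$ lies within $B$ of $z$ and is a zero of $D$. Using (14) and letting $B\to\infty$, we obtain
$$
\hat z-z-\frac{U_2-b_*}{2rM_\nu}\to0\quad\text{in }\mathbb M_y\text{-measure}. \tag{15}
$$

*Step 7: evaluation of the limit.* We first identify $\omega$. Take any subsequence along which $s$ converges in $[0,\eta]$ and $\omega(s)\to\omega_*\in[-C,\infty]$, and denote the limit of $s$ again by $s$. The event (9) has probability $\alpha$. By (6), (14) and dominated convergence with the bound (10),
$$
1=\int e^{-y}P(y+2rsG_1\ge\omega_*)\,dy=\exp(2r^2M_0s^2-\omega_*).
$$
Thus $\omega(s)\to2r^2M_0s^2$ uniformly on $[0,\eta]$.

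Let $H:=(G_2-b_*)/(2rM_\nu)$. Apply (6), (14), (15) and dominated convergence once more, noting that the limiting event has a null boundary for almost every $y$. This gives
$$
\Pi(z)\to\int e^{-y}P(0\le H<\eta,\ y+2rHG_1\ge2r^2M_0H^2)\,dy
=\mathbb E\big[e^{2rHG_1-2r^2M_0H^2};\ 0\le H<\eta\big].
$$
Conditioning on $G_2$ rewrites the last expression as
$$
2rM_\nu\int_0^\eta\mathbb E\big[e^{2rsG_1-2r^2M_0s^2}\,\big|\,G_2=b_*+2rM_\nu s\big]\,\phi_{M_{2\nu}}(b_*+2rM_\nu s)\,ds .
$$
The integrand is the density of $G_2$ at $b_*+2rM_\nu s$ after exponential tilting by $2rsG_1$. This tilt shifts the mean of $G_2$ to $2rM_\nu s$ and leaves its variance unchanged. The integrand therefore equals $\phi_{M_{2\nu}}(b_*)$ for every $s$. This proves (5), and with it the theorem. ∎

**Proof of Lemma 2.** The quantity $1/v_j(k)$ is an increasing affine function of $j^r$. Every $h\in\mathcal H_{\gamma(k)}$ therefore satisfies
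$$
\sum_{j,i}h_{ji}^2/v_j\le\sum_{j,i}(h_k)_{ji}^2/v_j=:A .
$$
By the Cauchy–Schwarz inequality, for any sequence $\xi'$,
$$
\sup_{h\in\mathcal H_{\gamma(k)}}\langle\xi',h\rangle^2\le A\sum_{j,i}v_j(\xi'_{ji})^2 .
$$
Equality holds for $\xi'=\xi$, at $h=h_k$, which proves the first claim. Now let $\xi'$ be an independent copy of $\xi$. If its supremum over $\mathcal H_{\gamma(k)}$ is at least $T_{\gamma(k)}$, the display shows that $Q_k(\xi')\ge Q_k(\xi)$. Taking probabilities over $\xi'$ proves the second claim. ∎

**Proof of Corollary 2.** The lower bound follows from Lemma 2 and Theorem 3.

For the upper bound, take $m=\lceil C_1\log(1/\alpha)\rceil$ and put $\Sigma_m:=\sum_{j\le m}E_j$. For a large constant $C_1$, with probability at least $1-2\alpha$ we have both $W\le m/32$ and $\Sigma_m\ge m/2$. On this event, Lemma 3 gives $\hat k\le m$, so $v_j/v_m\le2(m/j)^r$ at $\hat k$ for $j>m$. By (3), we also have $\Sigma_m\le2m$ and $\sum_{j>m}(m/j)^rE_j\le Cm$.

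Split the numerator below at $m$. Apply the Cauchy–Schwarz inequality to the first part, and use $\sum_jv_j^2E_j\ge v_m^2\Sigma_m$ for the second. Lemma 2 then gives
$$
T_{\gamma(\hat k)}=\frac{\sqrt2\,\sum_jv_jE_j}{(\sum_jv_j^2E_j)^{1/2}}\le(2\Sigma_m)^{1/2}+2(2/\Sigma_m)^{1/2}\sum_{j>m}(m/j)^rE_j\le Cm^{1/2}.
$$
Hence $N_{\gamma(\hat k)}\le1/u(T_{\gamma(\hat k)})\le e^{Cm}$ on this event. Corollary 1(a) bounds the type I error by $\alpha(1+Cm)+2\alpha$. ∎
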